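\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\card}{card}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\hJ}{\widehat J}

\title{A Sharp Logarithmic Threshold for the Termination of Sign-Flip Methods in Absolute Value Equations}
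\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-flip methods solve the absolute value equation $Ax-|x|=b$ by reversing
guessed signs that disagree with the solution of a linear system. The known
bounds for greedy single flipping rest on row and column sums of $A^{-1}$.
We ask how large the smallest singular value of $A$ must be to take their
place, and show that the answer has order $\log n$. More generally, for every
fixed $1<p<\infty$, the threshold for $\|A^{-1}\|_p$ has order $1/\log n$.
If $\|A^{-1}\|_p\le c_p/\log n$, then every sign-flip rule terminates, the
Gauss--Southwell rule makes at most $2n$ flips, and cyclic scanning needs at
most $n$ sweeps. With a larger constant in place of $c_p$, each of the
Gauss--Southwell, steepest, and cyclic rules can cycle from natural
initialization. Thus no constant lower bound on the singular values
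guarantees their termination. The two greedy rules also separate inside the
terminating class: for $p=2$, steepest flipping can need
$2^{\Omega(n/\log^2n)}$ flips where Gauss--Southwell needs one. The upper
bounds come from counting the jumps of a trajectory at all scales, and the
cycles come from a discrete Hilbert transform. The same threshold governs
principal pivoting for linear complementarity problems near the identity.
\end{abstract}
\noindent\textbf{Keywords:} absolute value equation; sign flip; smallest
singular value; Gauss--Southwell; cycling; jump counting.

\section{Introduction}\label{sec:intro}
Let $A\in\R^{n\times n}$ be nonsingular and let $b\in\R^n$. The absolute
value equation (AVE)
\begin{equation}\label{eq:ave}
 Ax-|x|=b
\end{equation}
is closely tied to the linear complementarity problem (LCP) and is NP-hard
in general \cite{mang2007,mame2006}. Its best known condition for unique
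solvability is $\sigma_{\min}(A)>1$, where $\sigma_{\min}$ is the smallest
singular value \cite{mame2006}. With $C=A^{-1}$ and $d=A^{-1}b$, the equation
reads
\begin{equation}\label{eq:norm}
 x-C|x|=d.
\end{equation}
A sign-flip method keeps a guess $z\in\{-1,1\}^n$ for the signs of the
solution. It solves the linear system obtained by replacing $|x|$ with
$\Diag(z)x$, and reverses some of the signs that the result contradicts.

Reversing all such signs gives the generalized Newton method. Griewank,
Bernt, Radons, and Streubel \cite{gbrs2015} proved that it terminates
whenever $\|C\|_p<1/3$ for some $p$, and Radons and Rump \cite{raru2022}
bounded its iteration count under conditions that include
$\|C\|_\infty<1/2$. Reversing only the first such sign gives Rohn's
sign-accord algorithm \cite{rohn1989,rohn2009}, which terminates whenever
$\|C\|_p<1$. Chen and Xia \cite{chxi2026a} showed that Rohn's rule can be
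exponential at arbitrarily small norms, and they analyzed three alternatives:
the Gauss--Southwell rule, the steepest rule, and cyclic scanning. Their
potential function proves that \emph{every} rule terminates if
$\|C\|_1<1/2$. With fixed margins in $\|C\|_1<1/2$ and $\|C\|_\infty<1$,
both greedy rules make $\mathcal O(n)$ flips. Cyclic scanning needs at most
$n$ sweeps if $\rho(|C|)<1/2$. They later proved a linear Gauss--Southwell
bound under $\|C\|_\infty\le r<1$ alone, for every fixed $r$
\cite{chxi2026b}.

The hypotheses in \cite{chxi2026a,chxi2026b} just listed depend only on
$|C|$. Expressed through singular values, they require
$\sigma_{\min}(A)>2\sqrt n$ for termination of every rule, and
$\sigma_{\min}(A)>\sqrt n$ for the Gauss--Southwell rule. Multiples of
Hadamard matrices show that this conversion cannot be improved. On the other
hand, the Newton method needs only $\sigma_{\min}(A)>3$. This leads to the
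question studied here:
\begin{quote}
\emph{How large must $\sigma_{\min}(A)$ be to guarantee that sign flipping
terminates?}
\end{quote}
The answer is neither a constant nor a power of $n$. Fix $1<p<\infty$, let
$p'=p/(p-1)$, and let $s\le n$ be the number of nonzero solution
coordinates. We prove the following.

\begin{itemize}
\item If $\|A^{-1}\|_p\le c_p/\log_2(2n)$, no sequence of admissible flips,
single or simultaneous, returns to a previous signature
(Theorem~\ref{thm:acyclic}). For $p=2$, it suffices that
$\sigma_{\min}(A)\ge500\log_2(2n)$.

\item Under the same condition, the Gauss--Southwell rule makes at most $2s$
flips, and at most $(1+o(1))s$ flips as $\|A^{-1}\|_p\log n\to0$. Cyclic
scanning needs at most $s$ sweeps (Theorems~\ref{thm:gs}
and~\ref{thm:scan}).

\item The order $1/\log n$ is sharp. Each of the Gauss--Southwell, steepest,
and cyclic rules cycles from natural initialization, without ties, on
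rational instances with $\|A^{-1}\|_p=\mathcal O_p(1/\log n)$
(Theorem~\ref{thm:cycle}).

\item On the class where every rule terminates, the steepest rule can need
$2^{\Omega_p(n/\log^{p'}n)}$ flips while the Gauss--Southwell rule needs one
(Theorem~\ref{thm:steep}).
\end{itemize}
The constant thresholds known for $p=1$ and $p=\infty$ are therefore
exceptional among the $p$-norms.

The potential of \cite{chxi2026a} need not increase along flips in our
class, so we estimate whole trajectories instead. The functional used for
this purpose is a jump-count form of the interpolation norms of Pisier and
Xu \cite{pixu1987,pixu1988}; see \cite{mszk2020} for the link between jump
counts and interpolation. The nearly Hilbertian behavior of the Pisier--Xu
spaces suggested our approach. Lemmas~\ref{lem:A} and~\ref{lem:B} are
estimates of Rademacher--Menshov type. We claim no novelty for this
technique, and we prove the forms that we need. The Hilbert matrix is the
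classical source of logarithmic loss in triangular truncation
\cite{kwpe1970}, and the same loss appears in Oswald's worst-case analysis of
successive over-relaxation \cite{oswa1994}. There the logarithm affects a
convergence rate, whereas here it decides termination. Cycling of pivot rules
on $P$-matrix LCPs has been known since \cite{stwa1978}, and acyclicity is
known for sign-structured classes such as $K$-matrices \cite{ffgl2009}. To
our knowledge, the termination threshold had not been determined for any
$1<p<\infty$.

Section~\ref{sec:prelim} fixes the notation and the rules.
Section~\ref{sec:jumps} develops the jump estimates, and
Section~\ref{sec:upper} derives termination and the linear bounds.
Section~\ref{sec:lower} constructs the cycles and the exponential example.
Section~\ref{sec:discussion} compares the guarantees and transfers them to
LCPs, and Section~\ref{sec:conclusion} concludes.

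\section{Basic definitions and preliminaries}\label{sec:prelim}
Throughout, $n\ge2$ and $1<p<\infty$, and arithmetic is exact. We write
$\|\cdot\|_p$ for the vector $p$-norm and its induced matrix norm, so that
$\|A^{-1}\|_2=1/\sigma_{\min}(A)$. The all-ones vector is $\one$, and
$a_+=\max\{a,0\}$ is applied componentwise. The diagonal projection onto the
coordinates in a set $E$ is $P_E$.

\subsection{Signatures, trajectories, and selection rules}
We work with \eqref{eq:norm} and always assume $\|C\|_p<1$. The map
$x\mapsto d+C|x|$ is then a contraction, and its fixed point $x^*$ is the
unique solution. Put $u=|x^*|$ and $s=\card\{i:u_i>0\}$. For a
\emph{signature} $z\in\{-1,1\}^n$, let $Z=\Diag(z)$ and define
\[
 x(z)=(I-CZ)^{-1}d,\qquad m(z)=(-Zx(z))_+,\qquad D(z)=\{i:z_ix_i^*<0\}.
\]
We call $x(z)$ the \emph{candidate} and $m(z)$ the \emph{mismatch vector}.
Coordinate $i$ is \emph{mismatched} if $m_i(z)>0$, and $z$ is
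\emph{compatible} if $m(z)=0$. A compatible signature has $x(z)=x^*$, and $z$
is compatible exactly when $D(z)=\varnothing$. The \emph{natural
initialization} is $\sgn(d)$.

A \emph{trajectory} is a sequence $z^0,\dots,z^T$ in which $z^{t+1}$ arises
from $z^t$ by reversing a nonempty set of mismatched coordinates. These
coordinates are \emph{flipped at time $t$}. A trajectory is \emph{complete}
if $z^T$ is compatible. We abbreviate $x^t=x(z^t)$ and $m^t=m(z^t)$. We study
three single-flip rules from \cite{chxi2026a}.
\begin{itemize}
\item The \emph{Gauss--Southwell rule} flips a coordinate maximizing $m_i(z)$.
\item The \emph{steepest rule} flips a mismatched coordinate maximizing the
increment of the potential $F(z)=z^Tx(z)$, even if all increments are
negative.
\item \emph{Cyclic scanning} inspects the coordinates repeatedly in a fixed
order and flips each one that is mismatched when inspected. A \emph{sweep}
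consists of $n$ inspections, and we place no cap on the number of sweeps.
\end{itemize}

\subsection{Candidates and mismatch vectors}
\begin{lemma}\label{lem:lip}
Let $r=\|C\|_p<1$ and $\varrho=2r/(1-r)$. For all signatures $z,\tilde z$,
\begin{equation}\label{eq:lip}
 \|x(z)-x(\tilde z)\|_p\le\varrho\,\|m(z)-m(\tilde z)\|_p.
\end{equation}
If $\varrho<1$ and $\|m(z)\|_\infty\le\theta$, then
\begin{equation}\label{eq:small}
 (1-\varrho)^p\,\|m(z)\|_p^p\le\sum_{i\in D(z):\ u_i\le2\theta}u_i^p.
\end{equation}
\end{lemma}

\begin{proof}
Since $Zx(z)=|x(z)|-2m(z)$, we have $x(z)=d+C|x(z)|-2Cm(z)$. Subtracting the
same identity for $\tilde z$ gives \eqref{eq:lip}.

Put $e=x(z)-x^*$. Choosing $\tilde z$ compatible gives
$\|e\|_p\le\varrho\|m(z)\|_p$. We have $m_i(z)\le|e_i|$ for $i\notin D(z)$,
and $m_i(z)\le u_i+|e_i|$ for $i\in D(z)$. If $i\in D(z)$ and $u_i>2\theta$,
then $u_i=-z_ix_i^*\le m_i(z)+|e_i|$ implies $|e_i|>\theta\ge m_i(z)$. Hence
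$m(z)\le P_Eu+|e|$ with $E=\{i\in D(z):u_i\le2\theta\}$. Taking norms proves
\eqref{eq:small}.
\end{proof}

\section{Jump counts: vector and coordinatewise estimates}\label{sec:jumps}
Inequality \eqref{eq:lip} controls the candidate by the mismatch vector, but
only in norm. In the other direction, each mismatch coordinate is controlled
by the history of the same candidate coordinate. This section shows that
passing between the two kinds of control costs a factor $\mathcal O_p(\log n)$,
however long the trajectory is.

Let $f=(f^0,\dots,f^T)$ be a sequence in $(\R^n,\|\cdot\|_p)$ or in $\R$. A
\emph{$\lambda$-jump} is a pair $t<t'$ with $\|f^{t'}-f^t\|_p>\lambda$. Pairs
are \emph{nonoverlapping} if the intervals $(t,t']$ are disjoint. Let
$N_\lambda(f)$ be the largest number of nonoverlapping $\lambda$-jumps, and
define
\[
 J(f)=\Big(\int_0^\infty p\lambda^{p-1}N_\lambda(f)\,d\lambda\Big)^{1/p},
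 \qquad
 \hJ(f)=\Big(\sum_{i=1}^nJ(f_i)^p\Big)^{1/p},
\]
where $f_i=(f_i^0,\dots,f_i^T)$. Both quantities are finite. Every
nonoverlapping family of pairs $(t_j,t_j')$ satisfies
\begin{equation}\label{eq:var}
 \sum_j\|f^{t_j'}-f^{t_j}\|_p^p\le J(f)^p,
\end{equation}
because at most $N_\lambda(f)$ of these increments exceed $\lambda$.

\subsection{Two comparison inequalities}
\begin{lemma}[From coordinates to vectors]\label{lem:A}
Every sequence $f$ in $\R^n$ satisfies $J(f)^p\le2\ln(2n)\,\hJ(f)^p$.
\end{lemma}

\begin{proof}
If $\|v\|_p>\lambda$, then
\[
 \lambda^p\le\sum_i\min\{|v_i|,\lambda\}^p
 =\int_0^\lambda p\vartheta^{p-1}\card\{i:|v_i|>\vartheta\}\,d\vartheta.
\]
The range $\vartheta\le\lambda(2n)^{-1/p}$ contributes at most
$\lambda^p/2$. Summing over a largest nonoverlapping family of
$\lambda$-jumps gives
\[
 \lambda^pN_\lambda(f)\le
 2\int_{\lambda(2n)^{-1/p}}^\lambda p\vartheta^{p-1}\sum_iN_\vartheta(f_i)\,d\vartheta.
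\]
Multiply by $p/\lambda$ and integrate over $\lambda>0$. For fixed
$\vartheta$, the integral of $p/\lambda$ over
$[\vartheta,\vartheta(2n)^{1/p}]$ is $\ln(2n)$.
\end{proof}

\begin{lemma}[From vectors to coordinates]\label{lem:B}
Let $L=\lceil\log_2n\rceil$. Every sequence $f$ in $\R^n$ satisfies
\[
 \hJ(f)^p\le16^p\,(1+p'L^{p-1})\,J(f)^p.
\]
\end{lemma}

\begin{proof}
\emph{Nested approximations.} We may assume that $f$ is not constant. Choose
$a_0\in\Z$ with $2^{a_0}$ smaller than every nonzero
$\|f^{t'}-f^t\|_p$. For $a\le a_0$, let
$\cT_a=\{0\}\cup\{t\ge1:f^t\ne f^{t-1}\}$. For $a>a_0$, scan $\cT_{a-1}$ in
increasing order. Keep $0$, and keep a later time exactly when its value is
at distance greater than $2^a$ from the value at the last time kept. Let
$\cT_a$ be the set of times kept. Consecutive elements of $\cT_a$ form
$2^a$-jumps, so
\begin{equation}\label{eq:net}
 \card(\cT_a)-1\le N_{2^a}(f)\qquad(a\in\Z).
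\end{equation}

Let $\pi_a(t)$ be the last element of $\cT_a$ not exceeding $t$. A time
$\tau\in\cT_a\setminus\cT_{a+1}$ is said to have \emph{level} $a$. For such a
time, put $v^\tau=f^\tau-f^{\pi_{a+1}(\tau)}$, so that
$\|v^\tau\|_p\le2^{a+1}$. If $\|v^\tau\|_p>2\lambda$, then $\tau$ lies in
$\cT_a\setminus\{0\}$ for the least $a$ with $2^a>\lambda$. By
\eqref{eq:net}, there are at most $N_\lambda(f)$ such times. Therefore
\begin{equation}\label{eq:energy}
 \sum_\tau\|v^\tau\|_p^p\le2^pJ(f)^p.
\end{equation}
The difference $w_a(t)=f^{\pi_a(t)}-f^{\pi_{a+1}(t)}$ equals $v^{\pi_a(t)}$
if $\pi_a(t)$ has level $a$, and is zero otherwise. Since
$f^t=f^{\pi_{a_0}(t)}$, telescoping gives
$\|f^t-f^{\pi_a(t)}\|_p\le2^{a+1}$ for every $a$.

\emph{Counting the jumps of one coordinate.} Fix $i$ and $\lambda>0$, and
choose $c\in\Z$ with $\lambda/16<2^c\le\lambda/8$. Consider a largest
nonoverlapping family of $\lambda$-jumps $(t,t')$ of $f_i$. If
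$\pi_{c+L}(t)\ne\pi_{c+L}(t')$, then $(t,t']$ contains an element of
$\cT_{c+L}$. By \eqref{eq:net}, this happens for at most
$N_{2^L\lambda/16}(f)$ jumps.

For every other jump, replacing $t,t'$ by $\pi_c(t),\pi_c(t')$ changes each
endpoint value by at most $\lambda/4$. Hence
\begin{equation}\label{eq:middle}
 \sum_{a=c}^{c+L-1}\big|(w_a(t')-w_a(t))_i\big|>\lambda/2.
\end{equation}
The term with index $a$ vanishes if $\pi_a(t)=\pi_a(t')$. Otherwise, let the
jump \emph{charge} those of the times $\pi_a(t),\pi_a(t')$ that have level
$a$. A jump charges at most $2L$ times, and by \eqref{eq:middle} the sum of
$|v_i^\tau|$ over them exceeds $\lambda/2$. After we discard the terms not
exceeding $\lambda/(8L)$, the sum still exceeds $\lambda/4$.

If a time $\tau$ of level $a$ is charged by $(t,t')$, then $(t,t']$ contains
$\tau$ or the successor of $\tau$ in $\cT_a$. Each time is therefore charged
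by at most two jumps. We conclude that
\[
 N_\lambda(f_i)\le N_{2^L\lambda/16}(f)
 +\frac8\lambda\sum_{\tau:\ |v_i^\tau|>\lambda/(8L)}|v_i^\tau|.
\]
Multiplying by $p\lambda^{p-1}$, integrating, and summing over $i$ gives
\[
 \hJ(f)^p\le n\,16^p2^{-Lp}J(f)^p+p'\,8^pL^{p-1}\sum_\tau\|v^\tau\|_p^p.
\]
The claim follows from $2^{Lp}\ge n$ and \eqref{eq:energy}.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $\gamma_p=16(3p')^{1/p}$. If two sequences in $\R^n$ satisfy
$\|f^{t'}-f^t\|_p\le\varrho\|g^{t'}-g^t\|_p$ for all $t,t'$, then
$\hJ(f)\le\gamma_p\,\varrho\log_2(2n)\,\hJ(g)$.
\end{corollary}

\begin{proof}
The hypothesis gives $J(f)\le\varrho J(g)$. Apply Lemma~\ref{lem:B} to $f$
and Lemma~\ref{lem:A} to $g$. With $\Lambda=\log_2(2n)\ge L$, we have
$2\ln(2n)(1+p'L^{p-1})\le(4\ln2)p'\Lambda^p\le3p'\Lambda^p$.
\end{proof}

\subsection{The jumps of a mismatch coordinate}
The next lemma uses only the fact that a coordinate is mismatched when it is
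flipped.

\begin{lemma}\label{lem:C}
Along every trajectory, $J(m_i)\le m_i^0+3J(x_i)$ for each $i$.
\end{lemma}

\begin{proof}
All flips in this proof are flips of coordinate $i$. If no flip occurs in
$[t,t')$, then
\begin{equation}\label{eq:noflip}
 |m_i^{t'}-m_i^t|\le|x_i^{t'}-x_i^t|.
\end{equation}
If $t^-$ is the last flip time strictly before $t$, then
$z_i^tx_i^{t^-}>0$, and so
\begin{equation}\label{eq:lastflip}
 m_i^t\le|x_i^t-x_i^{t^-}|.
\end{equation}

Consider a nonoverlapping family of $\lambda$-jumps $(t,t')$ of $m_i$. If
$[t,t')$ contains no flip, or if $m_i^{t'}>m_i^t$, then $[t,t']$ contains a
$\lambda$-jump of $x_i$, by \eqref{eq:noflip} or by \eqref{eq:lastflip}
applied at $t'$. There are at most $N_\lambda(x_i)$ jumps of this kind.

Each remaining jump has a flip in $[t,t')$ and satisfies $m_i^t>\lambda$. If
some flip precedes $t$, then $(t^-,t)$ is a $\lambda$-jump of $x_i$ by
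\eqref{eq:lastflip}. These pairs are nonoverlapping. Indeed, if $(t_1,t_1')$
precedes $(t_2,t_2')$, then the flip in $[t_1,t_1')$ forces $t_2^-\ge t_1$.
At most one remaining jump has no preceding flip. For that jump,
\eqref{eq:noflip} and \eqref{eq:var} give $\lambda<m_i^t\le m_i^0+J(x_i)$.

Thus $N_\lambda(m_i)\le2N_\lambda(x_i)+1$, and the last term can be dropped
when $\lambda\ge m_i^0+J(x_i)$. Integration yields
$J(m_i)^p\le2J(x_i)^p+(m_i^0+J(x_i))^p$, which implies the claim.
\end{proof}

\section{Termination and linear bounds}\label{sec:upper}
\begin{assumption}[Logarithmic norm bound]\label{ass:log}
We have $r=\|C\|_p<1$ and
\[
 \delta:=\frac{2r}{1-r}\,\gamma_p\log_2(2n)\le\frac16.
\]
\end{assumption}
The assumption holds if $\|C\|_p\le c_p/\log_2(2n)$ with
$c_p=1/(13\gamma_p)$. Since $\gamma_2<39.2$, it also holds with $p=2$ if
$\sigma_{\min}(A)\ge500\log_2(2n)$. It implies
$\varrho=2r/(1-r)\le1/192$, so that
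\begin{equation}\label{eq:eps}
 \beta:=\frac{2\delta}{1-\varrho}\le\frac{5\delta}2<\frac12.
\end{equation}
Nothing in this section requires $C$ to be nonsingular.

\subsection{Finite termination of every rule}
\begin{theorem}[Acyclicity]\label{thm:acyclic}
Under Assumption~\ref{ass:log}, the candidates $x=(x^0,\dots,x^T)$ along
every trajectory satisfy
\begin{equation}\label{eq:main}
 \hJ(x)\le2\delta\,\|m^0\|_p.
\end{equation}
No trajectory visits a signature twice. Hence every sign-flip rule reaches
$x^*$ after finitely many updates, from every initial signature.
\end{theorem}

\begin{proof}
Let $m=(m^0,\dots,m^T)$. By \eqref{eq:lip}, Corollary~\ref{cor:transfer},
Lemma~\ref{lem:C}, and Minkowski's inequality,
\[
 \hJ(x)\le\delta\,\hJ(m)\le\delta\|m^0\|_p+3\delta\,\hJ(x).
\]
Since $3\delta\le1/2$ and $\hJ(x)$ is finite, \eqref{eq:main} follows.

Suppose that a trajectory with $T\ge1$ has $z^T=z^0$. Its candidates have the
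following property. Some coordinate $i$ is flipped at least twice, and at two
consecutive flips its candidate values have opposite signs. Let $c>0$ be the
distance between these values. Traversing the cycle $j$ times gives another
trajectory from $z^0$, on which $J(x_i)^p\ge jc^p$ by \eqref{eq:var}. For
large $j$, this contradicts \eqref{eq:main}.
\end{proof}

\subsection{A linear bound for the Gauss--Southwell rule}
Estimate \eqref{eq:main} bounds the total size of the flips that do not
permanently fix a nonzero solution sign. To bound their number, we apply it
at every scale and integrate. This last step parallels the amplitude counting
of \cite{chxi2026a}.

\begin{theorem}[Linear flip bound]\label{thm:gs}
Under Assumption~\ref{ass:log}, the Gauss--Southwell rule terminates after
\[
 T\le\big(1+(5\delta)^p\big)s\le2s
\]
flips, for every initial signature and all tie choices. The same bound holds
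for the number of updates of any rule whose flipped set always contains a
coordinate of largest mismatch.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:acyclic}, the rule produces a complete trajectory
$z^0,\dots,z^T$. Put $\mu_t=\|m^t\|_\infty$. For $t<T$, let $i_t$ be a
coordinate flipped at time $t$ with $m^t_{i_t}=\mu_t$. Call $t$ \emph{final}
if $u_{i_t}>0$ and $i_t$ is never flipped again. There are at most $s$ final
times. Let $W$ be the set of the other times $t<T$.

For $t\in W$, let $t'$ be the next flip time of $i_t$, or $t'=T$ if there is
none. In the first case, $x_{i_t}^{t'}$ and $x_{i_t}^t$ have opposite signs.
In the second case, $x_{i_t}^{t'}=x^*_{i_t}=0$. In both cases
$\mu_t\le|x_{i_t}^{t'}-x_{i_t}^t|$. The pairs $(t,t')$ belonging to one
coordinate are nonoverlapping.

Fix $\theta>0$, and let $t_0$ be the first time with $\mu_{t_0}\le\theta$.
Apply \eqref{eq:var} and \eqref{eq:main} to the trajectory
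$z^{t_0},\dots,z^T$, and then apply \eqref{eq:small}. This gives
\[
 \sum_{t\in W:\ \mu_t\le\theta}\mu_t^p
 \le(2\delta)^p\|m^{t_0}\|_p^p
 \le\beta^p\sum_{i:\ 0<u_i\le2\theta}u_i^p.
\]
Multiply by $p\theta^{-p-1}$ and integrate over $\theta>0$. Each $t\in W$
contributes $1$ on the left, and each nonzero $u_i$ contributes $(2\beta)^p$
on the right. Hence $\card(W)\le(2\beta)^ps\le(5\delta)^ps$ by
\eqref{eq:eps}.
\end{proof}

\begin{remark}
As $\delta\to0$, the coefficient tends to one, which is optimal. Indeed, if
$C$ is a small positive multiple of $I$, $d>0$, and $z^0=-\one$, then every
single-flip rule makes $n$ flips.
\end{remark}

\subsection{Cyclic scanning}
\begin{theorem}[Sweep bound]\label{thm:scan}
Under Assumption~\ref{ass:log}, cyclic scanning in any fixed order reaches a
compatible signature within $s$ sweeps.
\end{theorem}

\begin{proof}
Suppose that a sweep leads from $z$ to $\tilde z$, and continue the scan
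until it gives a complete trajectory from $z$. Let $i\in D(\tilde z)$. When
$i$ was inspected in this sweep, its candidate value $\xi$ satisfied
$\tilde z_i\xi\ge0$. Thus $u_i\le|\xi-x_i^*|\le J(x_i)$. By \eqref{eq:main},
\eqref{eq:small}, and \eqref{eq:eps},
\[
 \sum_{i\in D(\tilde z)}u_i^p\le(2\delta)^p\|m(z)\|_p^p
 \le\frac12\sum_{i\in D(z)}u_i^p.
\]

Let $a_1\le\dots\le a_s$ be the nonzero numbers $u_i^p$, and put
$B_j=a_1+\dots+a_j$ and $B_0=0$. A subset sum exceeding $B_{j-1}$ contains a
term at least $a_j$, so it exceeds $(B_{j-1}+a_j)/2=B_j/2$. Consequently, if
$\sum_{i\in D(z)}u_i^p\le B_j$, then the sum over $D(\tilde z)$ is at most
$B_{j-1}$. The initial sum is at most $B_s$, so it vanishes after $s$ sweeps.
\end{proof}

\section{Cycling and exponential separation}\label{sec:lower}
We first reduce the lower bounds to a smaller \emph{core} system, whose matrix
may be singular and whose initial signature is arbitrary. We then build a core
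on which an arc of wrong signs travels forever around a ring.

\subsection{Natural initialization and reversal of the potential}
Consider a core $x-C_0|x|=d_0$ of dimension $k$, with candidates $x_0(z)$ and
potential $F_0(z)=z^Tx_0(z)$. The \emph{reversed steepest rule} flips the
mismatch maximizing the increment of $-F_0$. A Gauss--Southwell choice is
\emph{strict} if the largest mismatch is positive and unique. An inspection is
\emph{strict} if the inspected candidate coordinate is nonzero. A reversed
steepest choice is \emph{strict} if the maximizer is unique and no candidate
coordinate vanishes.

The auxiliary coordinates in the next lemma play the same roles as the last
two coordinates of the six-cycle example in \cite{chxi2026a}. Using many
copies of one of them makes the norm small.

\begin{lemma}[Embedding]\label{lem:embed}
Let $C_0,d_0$ be rational, let $z^\circ\in\{-1,1\}^k$, and let $n=k+k'+1$
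with $k'\ge1$. Suppose that
\[
 \|C_0\|_p+2(k/k')^{1/p'}<\eta<1.
\]
Then there are a nonsingular $A\in\Q^{n\times n}$ and $b\in\Q^n$ with
$\|A^{-1}\|_p<\eta$ and natural initialization $(z^\circ,\one)$ such that the
following hold at every signature $(z,\one)$.
\begin{enumerate}
\item[(i)] The last $k'+1$ candidate coordinates are positive, and every
nonzero coordinate of $x_0(z)$ keeps its sign.
\item[(ii)] A strict Gauss--Southwell choice of the core is the unique
Gauss--Southwell choice. A strict reversed steepest choice of the core is the
unique steepest choice.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large integer $B$, use blocks of sizes $k,k',1$ and set
\[
 C=\begin{pmatrix}
 C_0&0&(d_0-z^\circ)/B\\
 -\frac2{k'}\one\one^T&0&0\\
 0&0&0\end{pmatrix},\qquad
 d=\begin{pmatrix}z^\circ\\B\one\\B\end{pmatrix}.
\]
The block $-\frac2{k'}\one\one^T$ has norm $2(k/k')^{1/p'}$, so
$\|C\|_p<\eta$ for large $B$. The candidate at $(z,\one)$ is
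\[
 \big(x_0(z),\ (B-2F_0(z)/k')\one,\ B\big).
\]
Its last $k'+1$ coordinates are positive for all $z$ when $B$ is large, and
\[
 F(z,\one)=F_0(z)+k'B-2F_0(z)+B=(k'+1)B-F_0(z).
\]
Thus (i) and (ii) hold for $(C,d)$. They follow from finitely many strict
inequalities between continuous functions of $C$, so they persist for
$C+\nu I$ when $\nu>0$ is small. Choose such a rational $\nu$ with $C+\nu I$
nonsingular and of norm less than $\eta$. Put $A=(C+\nu I)^{-1}$ and $b=Ad$.
\end{proof}

\subsection{A travelling arc}
Let $R\ge2$ be an integer and let $\varepsilon>0$ be rational. For $t\in\Z$,
define
\[
 \varphi(t)=\varepsilon\sum_{j=|t|+1}^R\frac1{2j-1},\qquad
 g(t)=\varphi(t)-\varphi(t-1)=
 \begin{cases}\dfrac{\varepsilon}{1-2t},&-R<t\le R,\\[1ex]0,&\text{otherwise}.\end{cases}
\]
The function $\varphi$ is even and nonincreasing in $|t|$, and it is positive
exactly for $|t|<R$. Its peak is $h=\varphi(0)=\varepsilon\omega$, where
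\[
 \omega=\sum_{j=1}^R\frac1{2j-1}\ge\frac12\ln(2R+1),
\]
and $\varphi(\pm1)=h-\varepsilon$. Put $M=4R$ and $k=3M$, and index the
coordinates by $\Z/k\Z$. Define the circulant matrix
\[
 G_{ij}=g(i-j-M),
\]
with the argument reduced modulo $k$ to $(-k/2,k/2]$. Thus $G_{ij}\ne0$ only
if $i-j\in(3R,5R]$ modulo $k$, and every column of $G$ sums to zero.

We use M.~Riesz's theorem on the discrete Hilbert transform \cite{ries1928}
in the following form. For $1<p<\infty$, convolution with
$(1/(1-2t))_{t\in\Z}$ has a finite norm $H_p$ on the complex space
$\ell^p(\Z)$. Its Fourier symbol has constant modulus $\pi/2$ almost
everywhere, so $H_2=\pi/2$.

\begin{lemma}\label{lem:normG}
We have $\|G\|_p\le(H_p+2)\varepsilon$.
\end{lemma}

\begin{proof}
The sequence $(1-|t|/R)_+$ is the Fourier transform of a probability measure,
given by the Fej\'er kernel. Multiplying a convolution kernel by
$e^{\mathrm it\vartheta}$ preserves its norm on $\ell^p(\Z)$. Hence the kernel
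$(1-|t|/R)_+/(1-2t)$ has norm at most $H_p$. It differs from $g/\varepsilon$
in at most $2R$ entries, each time by at most $1/R$. Convolution with $g$
therefore has norm at most $(H_p+2)\varepsilon$. Testing on many periods of a
periodic sequence gives the same bound on $\Z/k\Z$, and the shift by $M$ is
an isometry.
\end{proof}

The peak $h$ can thus be of constant size while
$\|G\|_p=\mathcal O_p(1/\log R)$. Assume $\|G\|_p<1$, and define the core by
\begin{equation}\label{eq:core}
 C_0=(2I+G)^{-1}G,\qquad d_0=2(2I+G)^{-1}\one.
\end{equation}
Then $\|C_0\|_p\le\|G\|_p/(2-\|G\|_p)<1$, and the solution is $\one$. We
identify a signature with its set $E$ of negative entries. Multiplying the
candidate equation by $2I+G$ and using $I-Z=2P_E$ gives
\begin{equation}\label{eq:ring}
 x+GP_Ex=\one.
\end{equation}
The mismatches are the $i\in E$ with $x_i>0$ and the $i\notin E$ with
$x_i<0$.

\begin{lemma}[Candidates of an arc]\label{lem:arc}
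For $\ell\in\{-1,0,1\}$, let $E_\ell=\{0,\dots,M+\ell-1\}$ and
\begin{equation}\label{eq:psi}
 \psi_\ell(t)=\sum_{a<\ell}g(a)\varphi(t-a)-\big(\varphi(\ell-1)-1\big)\varphi(t-\ell).
\end{equation}
All terms of the sum over $a$ are nonnegative. The candidate at $E_\ell$ is
\[
 x_i=\begin{cases}
 1-\varphi(i-M),&0\le i\le6R,\\
 1+\psi_\ell(i-2M),&6R<i<12R.
 \end{cases}
\]
\end{lemma}

\begin{proof}
Nonnegativity holds because $g(a)\ge0$ for $a\le0$. Let $x$ be the stated
vector and put $f=P_{E_\ell}x$. The differences $f_j-f_{j-1}$ equal $1$ at
$j=0$, $-g(a)$ at $j=M+a$ for $-M<a<\ell$, and $\varphi(\ell-1)-1$ at
$j=M+\ell$. They vanish elsewhere. Summation by parts on $\Z/k\Z$ gives
\[
 (Gf)_i=\sum_j\varphi(i-j-M)(f_j-f_{j-1})=\varphi(i-M)-\psi_\ell(i-2M).
\]
The first term vanishes unless $3R<i<5R$, and the second vanishes unless
$6R<i\le9R$. Hence $x$ solves \eqref{eq:ring}.
\end{proof}

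The rear end of the arc, at $0$, depresses the candidate near its front end,
at $M$. If $h>1$, the rule can create a wrong sign at the front while it
corrects one at the rear. It remains to choose $h$ so that each rule does
exactly this.

\subsection{Cycling of the three rules}
\begin{theorem}[Cycling at logarithmic scale]\label{thm:cycle}
For every $1<p<\infty$, there is a constant $\Gamma_p$ with the following
property. For all sufficiently large $n$, and for each of the
Gauss--Southwell rule, the steepest rule, and cyclic scanning, there are a
nonsingular $A\in\Q^{n\times n}$ and $b\in\Q^n$ such that
\[
 \|A^{-1}\|_p\le\frac{\Gamma_p}{\ln n}
\]
and the rule cycles from natural initialization. No ties occur. One may take
$\Gamma_p=4(H_p+2)+1/2$, so that $\sigma_{\min}(A)\ge(\ln n)/15$ when $p=2$.
\end{theorem}

\begin{proof}
Take $R=\lfloor\sqrt n\rfloor$, so that $\omega\ge\frac14\ln n$. In each case
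below, $\varepsilon\le2/(\omega-\frac14)$, and we assume that $n$ is large
enough for $\varepsilon<1/4$ and $\|G\|_p<1/2$. The core starts at $E_0$. It
is invariant under rotations of $\Z/k\Z$, so it suffices to show that strict
steps lead from $E_0$ to its translate $E_0+1$.

\emph{Cyclic scanning.} Take $\varepsilon=3/(2\omega)$, so that $h=3/2$ and
$\varphi(\pm1)>1$. By \eqref{eq:psi}, $\psi_\ell\ge-(h-1)h=-3/4$. At each of
$E_{-1},E_0,E_1$, Lemma~\ref{lem:arc} therefore gives
\[
 x_{-1},\,x_0,\,x_{2M-1},\,x_{2M}>0,\qquad x_{M-1},\,x_M<0.
\]
Consequently, $x_0>0$, $x_M<0$, and $x_{2M}>0$ at all four states $E_0$,
$E_1$, $E_{-1}+1$, and $E_0+1$. Inspecting $0,M,2M$ in any order, starting at
$E_0$, visits only these states and ends at $E_0+1$. Now order the
coordinates in consecutive triples $\{a,a+M,a+2M\}$ for $a=0,\dots,M-1$. The
triples depend only on $a$ modulo $M$, so each one advances the arc by one
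position, in every sweep. The core returns to $E_0$ after three sweeps.

\emph{The Gauss--Southwell rule.} Take $\varepsilon=2/(\omega-\frac14)$, so
that $h=2+\varepsilon/4$ and $\varphi(\pm1)=2-3\varepsilon/4$. At $E_0$,
coordinate $M$ has mismatch $1+\varepsilon/4$. All other coordinates
$i\le6R$ have $|x_i|\le1$. Moreover,
\[
 \psi_0\ge-(1-3\varepsilon/4)(2+\varepsilon/4)>-2,
\]
so the coordinates $i>6R$ have mismatch less than $1$. The rule strictly
selects $M$ and moves to $E_1$.

At $E_1$, keeping only $a=0$ in the sum in \eqref{eq:psi} gives
$\psi_1(t)\ge\varepsilon\varphi(t)-(1+\varepsilon/4)\varphi(t-1)$. Thus
\[
 \psi_1(t)\ge-(1+\varepsilon/4)(2-3\varepsilon/4)>-2\quad(t\ne1),\qquad
 \psi_1(1)\ge-2+\tfrac54\varepsilon-\tfrac{13}{16}\varepsilon^2>-2.
\]
Coordinate $M$ is now matched. By Lemma~\ref{lem:arc}, the largest mismatch
equals $1$ and is attained exactly at $0\le i\le3R$.

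To break this tie, replace $G$ in \eqref{eq:core} by the circulant matrix
$G+\nu S$, where $(Sf)_i=f_{i-1}$ and $\nu>0$ is small and rational. The
strict comparisons above persist. For $0\le i\le3R$, row $i$ of $G$ vanishes
on $E_1$, so \eqref{eq:ring} gives $x_0=1$ and
$x_i=1-\nu x_{i-1}\in(0,1)$ for $1\le i\le3R$. The rule now strictly selects
$0$ and moves to $E_0+1$.

\emph{The reversed steepest rule.} Take $\varepsilon=1/(\omega-\frac14)$, so
that $h=1+\varepsilon/4$ and $\varphi(\pm1)=1-3\varepsilon/4$. We have
$\psi_0\ge0$ and $\psi_1\ge-h\varepsilon/4>-1$. At both $E_0$ and $E_1$, it
follows that $x_M<0$ and that all other candidate coordinates are positive.
The mismatch sets are therefore $E_0\cup\{M\}$ and $E_0$, respectively.

Since the columns of $G$ sum to zero, \eqref{eq:ring} gives $\one^Tx=k$.
Hence $-F_0=2\Phi(E)-k$, where $\Phi(E)=\sum_{i\in E}x_i$. If
$E\subseteq\{0,\dots,M\}$, a nonzero entry of the principal submatrix
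$G_{EE}$ has $i-j>3R$. Thus $G_{EE}^2=0$, and
\[
 \Phi(E)=\one^T(I+G_{EE})^{-1}\one=\card(E)-\sum_{i,j\in E}G_{ij}.
\]
The row and column sums telescope. For $0\le j<M$ and $\ell\in\{0,1\}$, we
obtain
\begin{align*}
 \Phi(E_1)-\Phi(E_0)&=1-h=-\varepsilon/4,\\
 \Phi(E_\ell\setminus\{j\})-\Phi(E_\ell)&=-1+\varphi(M-j)+\varphi(j+1-\ell).
\end{align*}
At most one of the two values of $\varphi$ in the last line is nonzero. That
increment equals $\varepsilon/4$ for $(j,\ell)=(0,1)$, and it is at most
$-3\varepsilon/4$ otherwise. The rule strictly selects $M$ at $E_0$ and $0$
at $E_1$, and so reaches $E_0+1$.

\emph{Embedding.} Apply Lemma~\ref{lem:embed} with $k'=n-k-1$ and with
$z^\circ$ the signature of $E_0$. For cyclic scanning, the new coordinates
are inspected last. We have $k/k'=\mathcal O(n^{-1/2})$, and
Lemma~\ref{lem:normG} gives $\|C_0\|_p\le(4(H_p+2)+o(1))/\ln n$, provided
that $\nu$ was chosen small enough. Thus $\eta=\Gamma_p/\ln n$ is admissible
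for large $n$, and the resulting AVE reproduces the cycle.
\end{proof}

\begin{corollary}[The sharp threshold]\label{cor:threshold}
Let $\theta_p(n)$ be the supremum of all $r<1$ such that every sign-flip rule
terminates on every $n$-dimensional AVE with $\|A^{-1}\|_p\le r$. For fixed
$1<p<\infty$,
\[
 \theta_p(n)=\Theta_p(1/\log n).
\]
The order is unchanged if we require only the termination of one of the three
rules of Theorem~\ref{thm:cycle} from natural initialization.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:acyclic} and~\ref{thm:cycle}.
\end{proof}

\subsection{Exponential separation of the two greedy rules}
The two greedy rules share their linear bound in \cite{chxi2026a}.
Theorem~\ref{thm:gs}, however, has no counterpart for the steepest rule. After
reversal of the potential, that rule can be made to follow the binary counter
used in \cite{chxi2026a} for least-index selection, which is in the spirit of
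Murty's example \cite{murt1978}.

\begin{theorem}\label{thm:steep}
Let $0<\eta<1$ and suppose that $k=\lfloor(\eta/4)^{p'}n/2\rfloor\ge1$. There
is a rational $n$-dimensional AVE with $\|A^{-1}\|_p<\eta$ on which, from
natural initialization, the steepest rule makes exactly $2^k-1$ flips and the
Gauss--Southwell rule makes one. In particular, the steepest rule can need
$2^{\Omega_p(n/\log^{p'}n)}$ flips under Assumption~\ref{ass:log}.
\end{theorem}

\begin{proof}
Choose a rational $0<\alpha\le\eta/4$, and use the core
\[
 x_k=1,\qquad x_i=\alpha|x_{i+1}|\quad(1\le i<k),
\]
which has $\|C_0\|_p\le\alpha$. With $\chi_i=z_iz_{i+1}\cdots z_k$, its
candidates satisfy $z_ix_i=\alpha^{k-i}\chi_i\ne0$. Coordinate $i$ is
mismatched exactly when $\chi_i=-1$, and flipping it reverses
$\chi_1,\dots,\chi_i$. For a mismatch $i$, the increment of $-F_0$ is
therefore
\[
 2\sum_{j\le i}\alpha^{k-j}\chi_j=-2\alpha^{k-i}(1+\vartheta_i),\qquad
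 |\vartheta_i|\le\frac{\alpha}{1-\alpha}\le\frac13.
\]
Since $\frac43\alpha<\frac23$, the least mismatched index is the unique
maximizer. Flipping it decreases $\sum_i2^{i-1}(1-\chi_i)/2$ by exactly one.
This counter equals $2^k-1$ at $z^\circ=(1,\dots,1,-1)$, and it vanishes
exactly at the compatible signature. The Gauss--Southwell rule instead
strictly selects $k$ at $z^\circ$ and stops.

Finally, $k'=n-k-1\ge n/2$, so that $2(k/k')^{1/p'}\le\eta/2$, and
Lemma~\ref{lem:embed} applies. For the last assertion, take
$\eta=c_p/\log_2(2n)$.
\end{proof}

Every mismatch flip available along this steepest trajectory decreases $F$ in
the unperturbed embedding, and hence also for small $\nu$. Thus
Assumption~\ref{ass:log} does not imply the polarity condition on which the
potential argument of \cite{chxi2026a} rests.

\section{Comparison, complementarity problems, and scope}\label{sec:discussion}
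\subsection{Comparison of the guarantees}
Table~\ref{tab:comparison} places the results beside the earlier ones. Under
infinity-norm contraction, the Newton method can cycle while the
Gauss--Southwell rule always terminates \cite{chxi2026b}. For $1<p<\infty$,
the opposite also occurs: the instances of Theorem~\ref{thm:cycle} have
$\|A^{-1}\|_p<1/3$ for large $n$, so the Newton method solves them.

\begin{table}[ht]
\centering\small
\caption{Guarantees in exact arithmetic, for fixed $1<p<\infty$.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
Rule & Hypothesis & Source & Conclusion\\
\midrule
Newton & $\|C\|_p<1/3$ & \cite{gbrs2015} & Terminates\\
Every rule & $\|C\|_1<1/2$ & \cite{chxi2026a} & Terminates\\
Cyclic scan & $\rho(|C|)<1/2$ & \cite{chxi2026a} & At most $n$ sweeps\\
Gauss--Southwell & $\|C\|_\infty\le r<1$ & \cite{chxi2026b} & $\mathcal O_r(n)$ flips\\
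\midrule
Every rule & $\|C\|_p\le c_p/\log_2(2n)$ & Thm.~\ref{thm:acyclic} & Terminates\\
Gauss--Southwell & $\|C\|_p\le c_p/\log_2(2n)$ & Thm.~\ref{thm:gs} & At most $2s$ flips\\
Cyclic scan & $\|C\|_p\le c_p/\log_2(2n)$ & Thm.~\ref{thm:scan} & At most $s$ sweeps\\
Steepest & $\|C\|_p\le c_p/\log_2(2n)$ & Thm.~\ref{thm:steep} & Can need $2^{\Omega_p(n/\log^{p'}n)}$ flips\\
Each of the three & $\|C\|_p\le\Gamma_p/\ln n$ & Thm.~\ref{thm:cycle} & Can cycle\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Principal pivoting near the identity}
Consider the LCP $w=Qv+q$, $v,w\ge0$, $v^Tw=0$. We use the standard
correspondence through the Cayley transform; see, for example,
\cite{chxi2026b}. Suppose that $\|Q-I\|_p<1$, and put
\[
 C=(Q+I)^{-1}(Q-I),\qquad d=2(Q+I)^{-1}q.
\]
As in \eqref{eq:ring}, the candidate equation becomes $x+(Q-I)P_Ex=q$. Thus
$v=-P_Ex$ and $w=(I-P_E)x$ form a complementary basic solution, with basic
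variables $z_ix_i$. Flips are exactly the principal pivots on negative basic
variables, and the Gauss--Southwell rule is Bard's most-negative-variable
rule.

\begin{corollary}
If $\|Q-I\|_p\le c_p/\log_2(2n)$, then for every $q$ each sequence of
principal pivots on negative basic variables is finite, and Bard's rule makes
at most $2n$ pivots. For all large $n$, Bard's rule cycles on an LCP with
$\|Q-I\|_p=\mathcal O_p(1/\log n)$.
\end{corollary}

\begin{proof}
The first statement follows from $\|C\|_p\le\|Q-I\|_p$ and
Theorems~\ref{thm:acyclic} and~\ref{thm:gs}. For the second, take $(C,d)$
from Theorem~\ref{thm:cycle}, and set $Q=I+2(I-C)^{-1}C$ and $q=(I-C)^{-1}d$.
\end{proof}

In particular, the Stickney--Watson orientation \cite{stwa1978} of every
nondegenerate LCP in this ball is acyclic, with no condition on the signs of
the entries of $Q$.

\subsection{Scope and open questions}
The results determine the growth rate of the threshold, but not its constant.
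For $p=2$, the critical singular value lies between $(\ln n)/15$ and
$500\log_2(2n)$ for large $n$. We have not optimized either bound, and the
upper one improves on $2\sqrt n$ only from about $n=5\cdot10^7$ on. The
cycling matrices are not symmetric. Symmetric matrices satisfy the upper
bounds of Section~\ref{sec:upper}, but we do not know whether the logarithm
is necessary for them.

\section{Conclusion}\label{sec:conclusion}
A smallest singular value of order $\log n$ is necessary and sufficient, in
the worst case, for the termination of all sign-flip rules. The same order is
already necessary for each of the Gauss--Southwell, steepest, and cyclic
rules, and the corresponding statement holds in every $p$-norm with
$1<p<\infty$. Once the condition holds, the Gauss--Southwell rule needs at
most two flips per nonzero solution coordinate on average, and cyclic scanning
needs at most $n$ sweeps. The steepest rule also terminates, but it can take
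nearly exponentially many steps.

\end{document}
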